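\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Limits of Exploiting Structure with Count-Sketched Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\it Gradient Projection Classical Sketch} (GPCS) converges linearly on a constrained least-squares problem in dimension $d$ once a Gaussian sketch has about $\W^2$ rows, where $\W$ is the Gaussian width of the transformed tangent cone. In practice it is run with the Count Sketch. We determine how much of the guarantee survives this change, in the worst case over data matrices and convex constraints. Write $\W^2=s\log(ed/s)$, with $s$ above an absolute constant. Order $sd$ rows are necessary and sufficient for noiseless recovery. From there up to order $d^2$ rows, a polyhedral example slows the linear rate of GPCS by a factor of order $s$ for every fixed step size, and inflates the squared error due to noise by the same factor. A $(1+\varepsilon)$-approximate least-squares solution needs order $\min\{s^2d/\varepsilon,\,d^2+d/\varepsilon\}$ rows. We match these last three lower bounds up to constants when $s\ge d^\gamma$ for a fixed $\gamma>0$, and up to logarithms in general. The upper bounds rest on a structure lemma for convex cones of small width.
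\end{abstract}

\section{Introduction}

Sketched gradient algorithms \cite{GPIS,TGD} compress a large regression problem with a random matrix and run projected gradient descent on the result. Tang, Golbabaee and Davies \cite{TGD} showed that, with a Gaussian sketch, the number of rows needed for linear convergence is set by the intrinsic dimension of the solution. It can be far below the number of unknowns.

Forming a Gaussian sketch is expensive, so the experiments of \cite{TGD} use the Count Sketch \cite{CW}, which takes one pass over the nonzero entries of the data. The two sketches behaved similarly on large random data matrices, and the authors asked how the performance of the Count Sketch depends on the size, the conditioning and other properties of the data matrix.

This paper answers the worst-case form of that question. We construct examples that limit any extension of the results of \cite{TGD} to the Count Sketch, and prove that no convex example is substantially worse. Structure does reduce the sketch size for every data matrix. But exact recovery, an accurate fit and a fast rate begin at three different sketch sizes, all above the ambient dimension.

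\section{Background}

We observe
\begin{equation}
y=Ax^\star+w,\qquad x^\star\in\K,\qquad A\in\R^{n\times d},\qquad n\ge d,
\end{equation}
where $\K$ is closed and convex. The least-squares estimator minimizes $f(x):=\|y-Ax\|_2^2$ over $\K$. Let $\W$ be the Gaussian width of the image under $A$ of the tangent cone of $\K$ (Definition \ref{D1}). For a Gaussian sketch, order $\W^2$ rows suffice for noiseless recovery \cite{CRPW}, for linear convergence of projected gradients \cite{ORS,TGD}, and, with the cone taken at the least-squares solution, for a constant-factor approximation of $\min_\K f$ \cite{PW}.

Much less is known for the Count Sketch when $A$ is arbitrary. It embeds the whole range of $A$ with $O(d^2)$ rows \cite{MM,NN}, and a birthday argument shows that this is optimal for subspaces \cite{NNlow}. Plan and Vershynin \cite[Corollary 2.2]{PV} bound its distortion on a set of width $\W\ge1$ by $O(\W/\sqrt{\log m})$, where $m$ is the number of rows. The best general sketch size that we know of is therefore $\min\{O(d^2),e^{O(\W^2)}\}$. This gains nothing from structure once $\W^2$ exceeds a multiple of $\log d$. Bourgain, Dirksen and Nelson \cite{BDN} obtain sketch sizes close to $\W^2$, also for constrained least squares, but need incoherence or many nonzeros per column. Recent work on one-sided bounds for sparse sketches \cite{CEMT,Ber} concerns subspaces.

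\subsection{Main contributions}

We write the bound on the width as $\W^2\le s\log(ed/s)$ and take $s$ larger than an absolute constant. All statements concern the worst case over $A$ and convex $\K$.

\begin{itemize}
\item Noiseless recovery takes $\Theta(sd)$ rows. The lower bound is a variant of the birthday argument. The new part is the upper bound, which improves on $d^2$ whenever $\W^2=o(d)$. It is false without convexity.
\item Between $sd$ and $d^2$ rows, we construct an example on which the fixed-step iteration count and the squared noise amplification are both worse than for a Gaussian sketch by a factor of order $s$. Adding rows within this range does not remove the loss.
\item A $(1+\varepsilon)$-approximate solution needs order $\min\{s^2d/\varepsilon,\,d^2+d/\varepsilon\}$ rows. This bound and those of the previous item are tight up to constants if $s\ge d^\gamma$ for a fixed $\gamma>0$, and up to logarithms otherwise.
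\end{itemize}

\section{Gradient projection with a Count Sketch}

A Count Sketch $S\in\R^{m\times n}$ has $i$-th column $\sigma_ie_{h(i)}$. The signs $\sigma_i\in\{\pm1\}$ and the buckets $h(i)\in\{1,\dots,m\}$ are uniform and independent, so $\E S^TS=I$. The sketched problem is
\begin{equation}\label{CS}
\hat x\in\arg\min_{x\in\K}\left\{f_0(x):=\|Sy-SAx\|_2^2\right\}.
\end{equation}
Algorithm \ref{A1} is the method of \cite{GPIS,TGD} for (\ref{CS}), with $\mathcal P_\K$ the Euclidean projection onto $\K$.

\begin{algorithm}[h]
\caption{GPCS with a Count Sketch}\label{A1}
Draw $S$, form $SA$ and $Sy$, and set $x_0=0$\;
\For{$k=0,1,2,\dots$}{
$x_{k+1}=\mathcal P_\K\big(x_k-\eta(SA)^T(SAx_k-Sy)\big)$\;
}
\end{algorithm}

\section{Convergence analysis}

We use the quantities of \cite{TGD}, whose contraction factor comes from \cite{ORS}. The letters $c,C$ denote positive absolute constants that may change between statements. We have not optimized them. For matrices, $\|\cdot\|$ is the operator norm.

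\begin{definition}\label{D1}
Let $\Co$ be the closed cone generated by $\K-x^\star$, and let $g$ be a standard Gaussian vector. Put
\[
L=\|A\|^2,\qquad \mu_c=\min_{v\in\Co,\ \|v\|_2=1}\|Av\|_2^2,\qquad \kappa=\frac{L}{\mu_c},\qquad
\W=\E\sup_{z\in A\Co,\ \|z\|_2=1}g^Tz .
\]
The contraction factor is
\[
\alpha(\eta,SA)=\sup\left\{v^T(I-\eta A^TS^TSA)u:\ u,v\in\Co,\ \|u\|_2,\|v\|_2\le1\right\}.
\]
\end{definition}

When $w=0$, we have $\|x_k-x^\star\|_2\le\alpha^k\|x_0-x^\star\|_2$ \cite[Theorem 1.2]{ORS}.

\begin{definition}\label{D2}
For $1\le s\le d$, the class $\mathcal I(d,s)$ consists of the instances $(A,\K,x^\star,w)$, with any $n\ge d$, such that $\K$ is closed, convex, not a single point and contains $0$ and $x^\star$, and
\[
\mu_c>0,\qquad \W^2\le s\log(ed/s).
\]
An instance is \emph{centred} if $x^\star$ minimizes $f$ over $\K$.
\end{definition}

The parameter $s$ is an effective sparsity, since $s\log(ed/s)$ is the order of the squared width of the $\ell_1$ cone at an $s$-sparse point. When equality holds, $s$ has order $\W^2/\log(ed/\W^2)$. Any least-squares problem becomes centred if we take $x^\star$ to be its solution and $w$ its residual, as in \cite{PW}. The instance is always fixed before $S$ is drawn.

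\begin{theorem}[Lower bounds]\label{T1}
Let $C\le s\le d$. The class $\mathcal I(d,s)$ contains the following instances.

\smallskip\noindent
{\rm(a)} An instance with $w=0$, $\kappa=1$ and $\K$ an $\ell_1$ ball, such that for every $m$ the following holds with probability at least $1-e^{-csd/m}$. Problem (\ref{CS}) has a minimizer other than $x^\star$, $\alpha(\eta,SA)\ge1$ for all $\eta$, and GPCS does not converge to $x^\star$ for any sequence of step sizes.

\smallskip\noindent
{\rm(b)} For each $Cd\le m\le cd^2$ and $\kappa\ge3$, three instances with the same $A,\K,x^\star$, with $L/\mu_c=\kappa$, and with noise $0$, $w_1\ne0$ and $w_2\neq0$. The third is centred. With probability at least $0.9$ all of the following hold.
\begin{enumerate}
\item[\rm(i)] For $w=0$, every fixed step size $\eta>0$ and every $k$,
\[
\|x_k-x^\star\|_2\ge\frac1d\Big(1-\frac{C}{\kappa s}\Big)^k\|x_0-x^\star\|_2,
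\qquad\text{and}\qquad \alpha(\eta,SA)\ge1-\frac C{\kappa s}.
\]
\item[\rm(ii)] For $w=w_1$, every minimizer of (\ref{CS}) has $\|\hat x-x^\star\|_2^2\ge cs\|w\|_2^2/\mu_c$.
\item[\rm(iii)] For $w=w_2$, every minimizer of (\ref{CS}) has $f(\hat x)\ge\big(1+c\min\{s,s^2d/m\}\big)f(x^\star)$.
\end{enumerate}

\noindent
{\rm(c)} For each $m\ge Cd$, a centred instance with $w\neq0$ such that, with probability at least $0.9$, every minimizer of (\ref{CS}) has $f(\hat x)\ge(1+cd/m)f(x^\star)$.
\end{theorem}
\begin{proof}
The instances are given in Section \ref{Ex} and analysed in the appendix.
\end{proof}

For comparison, a Gaussian sketch with $m\ge Cd$ has $\alpha\le1-c/\kappa$ by \cite[Lemma 2]{TGD}, and the unsketched estimator has squared error at most $\|w\|_2^2/\mu_c$. Part (b) thus exhibits a loss of order $s$ in both quantities. In (i) the step size may be tuned after seeing $S$, but it must be fixed, so line search is not covered. Statements (ii), (iii) and (c) concern the sketched problem itself and do not depend on the solver.

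\subsection{Matching upper bounds for convex constraints}

Fix $U\in\R^{n\times d}$ with orthonormal columns whose span contains the range of $A$, and put $\rho=\max\{1,\|SU\|^2\}$.

\begin{theorem}[Upper bounds]\label{T2}
Take any instance in $\mathcal I(d,s)$, $1\le s\le d$, and let $\nu=2700\rho s$. With probability at least $1-Csd/m$,
\begin{equation}\label{RE}
\|Av\|_2^2\le\nu\|SAv\|_2^2\qquad\text{for all }v\in\Co,
\end{equation}
and for every $0<\eta\le\|SA\|^{-2}$ we have $\alpha(\eta,SA)\le1-\eta\mu_c/\nu$ and
\begin{equation}\label{conv}
\|x_k-x^\star\|_2^2\le\Big(1-\frac{\eta\mu_c}{\nu}\Big)^k\|x_0-x^\star\|_2^2+\frac{2\nu}{\mu_c}\|w\|_2^2 .
\end{equation}
On the same event, every minimizer of (\ref{CS}) has $\|\hat x-x^\star\|_2^2\le2\nu\|w\|_2^2/\mu_c$. If the instance is centred, then with probability at least $0.99-Csd/m$ every minimizer satisfies
\begin{equation}\label{fit}
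f(\hat x)\le\Big(1+\frac{C\nu^2d}{m}\Big)f(x^\star).
\end{equation}
\end{theorem}

Since $\|SA\|^2\le\rho L$, the step $\eta=\|SA\|^{-2}$ gives $\alpha\le1-c/(\rho^2\kappa s)$. Theorem \ref{T2} therefore matches Theorem \ref{T1}(a) up to constants, and Theorem \ref{T1}(b) up to powers of $\rho$. Known results control $\rho$.

\begin{lemma}[Norm of the sketch]\label{L1}
Let $m\ge d\ge2$. With probability at least $1-2/d$, $\rho\le C\log^2m$. If $m\ge d^{1+\gamma}$ with $\gamma>0$, then with probability at least $1-1/d$, $\rho$ is at most a constant depending only on $\gamma$.
\end{lemma}

Inequality (\ref{RE}) cannot be proved by showing that $S$ is nearly an isometry on $A\Co$, because Theorem \ref{T1}(b) rules this out. We use the following property of convex cones instead.

\begin{lemma}[Structure of a convex cone]\label{L2}
Let $\D\subseteq\R^d$ be a closed convex cone and suppose that $\E\|\mathcal P_\D(g)\|_2^2\le\delta$, where $0<\delta<D$. There are a subspace $V$ and a positive semidefinite matrix $Q$ such that
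\[
\dim V\le D,\qquad \tr Q\le\frac{22\,\delta}{\log(D/\delta)},\qquad
\dist(v,V)^2\le v^TQv\quad\text{for all }v\in\D .
\]
\end{lemma}
\begin{proof}
Theorem \ref{T2} and both lemmas are proved in the appendix.
\end{proof}

We apply Lemma \ref{L2} with $\dim V=O(\sqrt{sd})$ and $\tr Q=O(s)$. Embedding $V$ costs $(\dim V)^2$ rows. Estimating $Q^{1/2}v$ from the sketch, for all $v$ at once, costs $d\tr Q$ rows. Both costs are $O(sd)$.

Convexity is essential. Let $A=I$, $x^\star=0$, and let $\K$ be the set of $2$-sparse vectors. Then $\W^2=O(\log d)$, but any two indices in a common bucket give a nonzero vector of $\K$ in the kernel of $S$. Order $d^2$ rows are needed to avoid this.

\section{Worst-case examples}\label{Ex}

\subsection{Three constrained least-squares problems}

Zero rows may be appended to $A$ and $w$ without changing anything, so $n$ can be as large as desired. Let $N=\lceil10m/d\rceil$, and write $\one$ for the all-ones vector in $\R^N$.

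\smallskip\noindent
{\bf Example (a).} Let $A=I_d$, $p=\lfloor s/100\rfloor$, $x^\star=(1,2,\dots,p,0,\dots,0)$, $w=0$ and $\K=\{x:\|x\|_1\le\|x^\star\|_1\}$.

\smallskip\noindent
{\bf Example (b).} Let $\lambda=\sqrt s/20$. Write vectors of $\R^d$ as $(r,t,a,b)\in\R\times\R\times\R^N\times\R^{d-N-2}$, and set
\begin{gather*}
\Co=\{(r,t,a,b):\ a\ge0,\ \ \one^Ta=\lambda t,\ \ \|b\|_1\le2\lambda t\},\qquad \K=x^\star+\Co,\\
A=\mathrm{diag}(\sqrt\kappa,1,\dots,1),\qquad x^\star=-(1,1,\tfrac{\lambda}{N}\one,0),\qquad
w_1=(0,1,0,0),\qquad w_2=(0,\lambda,-\one,0).
\end{gather*}
A unit move in $t$ forces a total mass $\lambda$ onto $a$. The unsketched objective prefers to spread this mass evenly. After sketching, a few coordinates of $a$ share a bucket with a coordinate of $b$. Mass placed on them can be cancelled at no cost, so the sketched problem concentrates it there, and moves a distance of order $\lambda$. The coordinate $r$ only limits the step size.

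\smallskip\noindent
{\bf Example (c).} Let $A$ be $I_d$ followed by $N$ zero rows, $w=(0,\one)\in\R^{d+N}$, $x^\star=0$ and $\K=\{(t,b)\in\R\times\R^{d-1}:\|b\|_1\le t\}$.

\subsection{The trade-off between sketch size, speed and accuracy}

Let $m_0$ be the least $m$ such that, on every noiseless instance in $\mathcal I(d,s)$, $x^\star$ is the unique minimizer of (\ref{CS}) with probability at least $2/3$. For $0<\varepsilon\le1$, let $m_\varepsilon$ be the least $m$ such that, on every centred instance in the class, with probability at least $2/3$ all minimizers satisfy $f(\hat x)\le(1+\varepsilon)f(x^\star)$.

\begin{corollary}\label{C1}
Let $C\le s\le d$, $0<\varepsilon\le 1$ and $M=\min\{s^2d/\varepsilon,\ d^2+d/\varepsilon\}$. Then
\[
csd\le m_0\le Csd,\qquad cM\le m_\varepsilon\le CM\log^4d .
\]
If $s^2/\varepsilon\ge d^\gamma$ with $\gamma>0$, the factor $\log^4d$ can be replaced by a constant depending only on $\gamma$.
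\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Sketch size & $1/(1-\alpha)$, best $\eta$ & $\mu_c\|\hat x-x^\star\|_2^2/\|w\|_2^2$ & $f(\hat x)/f(x^\star)-1$, centred\\
\hline
$m\le csd$ & \multicolumn{3}{c}{recovery fails even without noise}\\
$Csd\le m\le cd^2$ & $\Theta(\kappa s)$ & $\Theta(s)$ & $\Theta(s^2d/m)$\\
$m\ge Cd^2$ & $O(\kappa)$ & $O(1)$ & $\Theta(d/m)$\\
\hline
\end{tabular}
\caption{Worst-case behaviour at constant probability, for $s\ge\max\{C,d^\gamma\}$ and $\kappa\ge3$. Implied constants depend only on $\gamma$. The upper bounds in the last row follow from the known subspace embedding property.}\label{Tab}
\end{table}

Table \ref{Tab} collects the results. Suppose that an iteration is charged $md$ operations. The worst-case cost of halving the error in the middle range is then smallest at its left end, where it has order $\kappa s^2d^2$. With order $d^2$ rows the cost is $O(\kappa d^3)$. So the smaller sketch can be preferable only if $s=O(\sqrt d)$.

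\section{Conclusion}

For arbitrary data matrices and convex constraints, the Count Sketch can trade exactly one factor $d$ of its $d^2$ rows for the effective sparsity and still recover the solution. The price is a loss of the same order as that sparsity, up to logarithms, in the fixed-step rate and in the squared noise amplification. Our hard matrices have rows of leverage one, so they do not conflict with the experiments of \cite{TGD} on random matrices. They show that an explanation of those experiments must use the singular vectors of $A$: a large sample size, good conditioning and a small width are not enough.

\section{Appendix}

\subsection{Proof of Theorem \ref{T1}}

\paragraph{The widths.}
In each example $A\Co$ is supported on the first $d$ coordinates, and its elements satisfy
\[
\|z\|_1\le\sqrt q\,\|z\|_2,\qquad q=s/25 .
\]
Indeed, for large $s$ the ratio $\|z\|_1/\|z\|_2$ is at most $2\sqrt p$ in (a), at most $2+3\lambda\le4\lambda$ in (b), and at most $2$ in (c). For a unit vector $z$ and $\tau\ge0$,
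\[
g^Tz\le\tau\|z\|_1+\Big(\sum_{i\le d}(|g_i|-\tau)_+^2\Big)^{1/2},\qquad \E(|g_i|-\tau)_+^2\le e^{-\tau^2/2}.
\]
Taking $\tau^2=2\log(ed/q)$ gives $\W\le\sqrt{2q\log(ed/q)}+\sqrt{q/e}$. Hence
\[
\W^2\le5q\log(ed/q)\le\tfrac15(1+\log25)\,s\log(ed/s)\le s\log(ed/s).
\]
Also $0\in\K$ and $\mu_c=1$ in each example, so they belong to $\mathcal I(d,s)$. In (b), $L=\kappa$.

\paragraph{Part (a).}
This adapts the collision argument of \cite{NNlow}. Given that the first $p$ indices lie in distinct buckets, the other $d-p$ avoid those buckets with probability $(1-p/m)^{d-p}\le e^{-csd/m}$. So with probability at least $1-e^{-csd/m}$ there are $i\le p$, $j\ne i$ and a sign $\sigma$ with $Se_i=\sigma Se_j$. Then $x^\star-e_i+\sigma e_j$ lies in $\K$ and has zero sketched residual. Thus $\Co$ contains a unit vector in the kernel of $SA$, and $\alpha\ge1$.

Let $\Theta$ be the orthogonal map that exchanges $e_i$ and $\sigma e_j$ and fixes the other basis vectors. It preserves $\K$ and fixes $x_0=0$ and the range of $(SA)^T$. By induction it fixes every iterate, whatever the step sizes. So coordinates $i$ and $j$ of $x_k$ have equal modulus. Those of $x^\star$ differ in modulus by at least $1$, and therefore $\|x_k-x^\star\|_2\ge1/\sqrt2$.

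\paragraph{Part (b): the good event.}
In the stated range $N\le11m/d$ and $N+2\le d/2$. Let $p$ now denote the number of pairs formed by an $a$-coordinate and a $b$-coordinate in the same bucket. Consider the following events.
\begin{itemize}
\item One of $r,t$ shares its bucket with another of the $d$ coordinates. This has probability at most $2d/m$.
\item Two $a$-coordinates share a bucket. This has probability at most $N^2/m\le121m/d^2$.
\item An $a$-coordinate shares its bucket with two $b$-coordinates. This has probability at most $Nd^2/m^2\le11d/m$.
\item $p>1100$. Since $\E p\le Nd/m\le11$, this has probability at most $0.01$.
\item The $a$-coordinates lie in distinct buckets and $p=0$. This has probability at most $(1-N/m)^{d/2}\le e^{-5}$.
\end{itemize}
For suitable $c,C$, with probability at least $0.9$ none of them occurs. Assume this from now on. As $s$ is large, $1\le p\le1100\le\frac34\lambda^2$.

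The example is invariant under permutations within $a$, and under permutations and sign changes within $b$. We may therefore assume that for $z=(r,t,a,b)$,
\begin{equation}\label{form}
\|Sz\|_2^2=r^2+t^2+\sum_{i\le p}(a_i-b_i)^2+\sum_{i>p}a_i^2+\Phi(b_{p+1},b_{p+2},\dots),
\end{equation}
where $\Phi$ is a nonnegative quadratic form.

\paragraph{Part (b)(i).}
The errors $z_k=x_k-x^\star$ satisfy $z_{k+1}=\mathcal P_\Co(z_k-\eta A^TS^TSAz_k)$, and $\|z_0\|_2^2=2+\lambda^2/N\le2\lambda^2$. The coordinate $r$ is unconstrained and equals $(1-\eta\kappa)^k$ at step $k$. If $\eta\ge2/\kappa$, then $\|z_k\|_2\ge1\ge\|z_0\|_2/d$, as required. So let $\eta<2/\kappa\le2/3$.

We claim that each $z_k\in\Co$ has the form
\begin{equation}\label{inv}
a_1=\dots=a_p,\qquad b_1=\dots=b_p,\qquad 0\le b_1\le2a_1,\qquad b_j=0\quad(j>p).
\end{equation}
This holds for $k=0$. Suppose that it holds for $z_k=(r,t,a,b)$. By (\ref{form}), the gradient step gives $\tilde t=(1-\eta)t$ and
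\[
\tilde a_i=(1-\eta)a_i+\eta b_i,\quad \tilde b_i=(1-\eta)b_i+\eta a_i\quad(i\le p),\qquad
\tilde a_i=(1-\eta)a_i,\quad\tilde b_i=0\quad(i>p).
\]
In particular $\tilde a\ge0$ and $\one^T\tilde a-\lambda\tilde t=\eta pb_1$.

First project onto the larger cone $\{a\ge0,\ \one^Ta=\lambda t\}$, in which $b$ is free. The optimality conditions give
\[
t^+=\tilde t+\lambda\theta,\qquad a^+=(\tilde a-\theta\one)_+,\qquad b^+=\tilde b,
\]
where $\theta$ is the root of $\one^T(\tilde a-\theta\one)_+-\lambda\tilde t-\lambda^2\theta$. This function equals $\eta pb_1$ at $0$ and has slope at most $-\lambda^2$. Hence
\begin{equation}\label{theta}
0\le\theta\le\eta pb_1/\lambda^2\le\tfrac34\eta b_1 .
\end{equation}
It follows that
\[
2a_1^+-b_1^+\ge2\tilde a_1-\tfrac32\eta b_1-\tilde b_1=(1-\tfrac32\eta)(2a_1-b_1)\ge0 .
\]
So $\|b^+\|_1=pb_1^+\le2pa_1^+\le2\lambda t^+$. The projected point thus lies in $\Co$, which means that it equals $z_{k+1}$. This proves (\ref{inv}).

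The gradient step preserves $a_1+b_1$, so (\ref{theta}) gives
\[
a_1^++b_1^+\ge a_1+b_1-\theta\ge(1-\eta p/\lambda^2)(a_1+b_1).
\]
Initially $a_1+b_1=\lambda/N$, and $\eta p/\lambda^2\le C/(\kappa s)$. Therefore
\[
\|z_k\|_2\ge\frac{\lambda}{\sqrt2N}\Big(1-\frac C{\kappa s}\Big)^k\ge\frac1d\Big(1-\frac C{\kappa s}\Big)^k\|z_0\|_2 .
\]
For every $\eta$, the bound on $\alpha$ follows from $\|z_k\|_2\le\alpha^k\|z_0\|_2$ as $k\to\infty$.

\paragraph{Part (b)(ii).}
For $w=w_1$ and $z\in\Co$, (\ref{form}) gives
\[
f_0(x^\star+z)=\kappa r^2+(t-1)^2+\sum_{i\le p}(a_i-b_i)^2+\sum_{i>p}a_i^2+\Phi .
\]
This vanishes at the feasible point with $t=1$, $a_i=b_i=\lambda/p$ for $i\le p$, and all other coordinates zero. So every minimizer has $t=1$ and $a_i=0$ for $i>p$. Then $\sum_{i\le p}a_i=\lambda$, and $\|z\|_2^2\ge\lambda^2/p\ge cs$. Recall that $\|w_1\|_2=\mu_c=1$.

\paragraph{Part (b)(iii).}
For $z\in\Co$ we have $w_2^TAz=\lambda t-\one^Ta=0$. Hence $f(x^\star+z)=\lambda^2+N+\|Az\|_2^2$, and the instance is centred. Since $a\ge0$,
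\[
f_0(x^\star+z)=\kappa r^2+(t-\lambda)^2+\sum_{i\le p}(a_i+1-b_i)^2+\sum_{i>p}(a_i+1)^2+\Phi\ \ge\ N-p .
\]
Equality holds when $t=\lambda$, $a_i=\lambda^2/p$ and $b_i=a_i+1$ for $i\le p$, and the other coordinates vanish. This point is feasible because $\lambda^2+p\le2\lambda^2$. So every minimizer has $t=\lambda$ and $a_i=0$ for $i>p$, whence $\|Az\|_2^2\ge\lambda^4/p$. Thus
\[
\frac{f(\hat x)}{f(x^\star)}-1\ge\frac{\lambda^4}{p(\lambda^2+N)}\ge c\min\Big\{s,\frac{s^2d}m\Big\}.
\]

\paragraph{Part (c).}
Here $f(z)=N+\|z\|_2^2$, so the instance is centred. The coordinate $t$ is alone in its bucket except with probability $(d+N)/m$. By Markov's inequality, except with probability $2N/m\le22/d$, at least $N/2$ buckets contain exactly one of the last $N$ indices. Given this, some $b$-coordinate $j$ falls in such a bucket except with probability $e^{-N(d-1)/(2m)}\le e^{-4}$. All three events hold with probability at least $0.9$.

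On these events, one of the two feasible points $z=\frac12(1,\pm e_j)$ has $f_0(z)=f_0(0)-\frac12$. As $\K$ is a cone, a minimizer $\hat x$ is optimal along its own ray, which gives $\|SA\hat x\|_2^2=f_0(0)-f_0(\hat x)\ge\frac12$. The columns of $SA$ are unit vectors, so $\|SA\hat x\|_2\le\|\hat x\|_1\le2\|\hat x\|_2$. Hence $f(\hat x)/f(x^\star)-1\ge1/(8N)\ge cd/m$. \qed

\subsection{Proof of Theorem \ref{T2}}

The only property of $S$ used here is the standard second moment bound \cite{MM,NN}: for fixed matrices $X,Y$ with $n$ rows,
\begin{equation}\label{mom}
\E\|X^T(S^TS-I)Y\|_F^2\le\frac2m\|X\|_F^2\|Y\|_F^2 .
\end{equation}
For vectors $u,v$ the left side equals $\frac1m\sum_{i<j}(u_iv_j+u_jv_i)^2$, and the general case follows by summing over pairs of columns.

\paragraph{Step 1: inequality (\ref{RE}).}
The convex cone $\D=U^TA\Co\subseteq\R^d$ is isometric to $A\Co$, and it is closed because $\mu_c>0$. By \cite[Proposition 10.2]{ALMT}, $\E\|\mathcal P_\D(g)\|_2^2\le\W^2+1$. Put $\ell=\log(ed/s)\ge1$ and apply Lemma \ref{L2} with $\delta=2s\ell$ and $D=\delta e^{\ell/4}$. Since $\ell e^{-\ell/4}\le4/e$, we have $D\le(8/e)se^{\ell/2}\le5\sqrt{sd}$. Let $P$ be the orthogonal projector onto $V$, and let $R=Q^{1/2}$. Then
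\[
\|P\|_F^2\le5\sqrt{sd},\qquad\|R\|_F^2\le176s,\qquad\|v-Pv\|_2\le\|Rv\|_2\quad(v\in\D).
\]

Put $B=SU$ and $\Delta=B^TB-I$. By (\ref{mom}), and by Cauchy--Schwarz for the product,
\[
\E\|R\Delta\|^2\le\frac{352sd}m,\qquad
\E\|P\Delta P\|^2\le\frac{50sd}m,\qquad
\E\big[\|R\Delta P\|\,\|P\Delta\|\big]\le\frac2m\|R\|_F\|P\|_F^2\sqrt d\le\frac{133sd}m .
\]
Markov's inequality shows that, with probability at least $1-7000sd/m$,
\begin{equation}\label{event}
\|R\Delta\|\le\tfrac14,\qquad\|P\Delta P\|\le\tfrac12,\qquad\|R\Delta P\|\,\|P\Delta\|\le\tfrac18 .
\end{equation}
On this event $\|PB^T\|^2=\|P+P\Delta P\|\le\frac32$ and $\|RB^T\|^2=\|Q+R\Delta R\|\le180s$.

Take $v\in\D$, and write $v_1=Pv$ and $v_2=v-v_1$. Then
\[
v=B^TBv-\Delta v_1-\Delta v_2 .
\]
Applying $P$ to this identity and using (\ref{event}) gives
\[
\|v_1\|_2\le\sqrt6\,\|Bv\|_2+2\|P\Delta\|\,\|v_2\|_2 .
\]
Applying $R$ to the same identity, and then substituting the last bound, gives
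\begin{align*}
\|v_2\|_2\le\|Rv\|_2&\le\sqrt{180s}\,\|Bv\|_2+\|R\Delta P\|\,\|v_1\|_2+\tfrac14\|v_2\|_2\\
&\le\big(\sqrt{180s}+\tfrac{\sqrt6}4\big)\|Bv\|_2+\tfrac12\|v_2\|_2 .
\end{align*}
So $\|v_2\|_2\le29\sqrt s\,\|Bv\|_2$. Finally, $\|P\Delta P\|\le\frac12$ implies
\[
\|v_1\|_2\le\sqrt2\,\|Bv_1\|_2\le\sqrt2\big(\|Bv\|_2+\sqrt\rho\,\|v_2\|_2\big)\le43\sqrt{\rho s}\,\|Bv\|_2 .
\]
Since $29^2+43^2\le2700$, this proves (\ref{RE}).

\paragraph{Step 2: the iteration.}
Assume (\ref{RE}) and $\eta\le\|SA\|^{-2}$. The matrix $T=I-\eta A^TS^TSA$ is positive semidefinite, and $v^TTv\le(1-\eta\mu_c/\nu)\|v\|_2^2$ on $\Co$. The Cauchy--Schwarz inequality for $T$ gives the bound on $\alpha$.

We next use the usual three-point argument for projected gradients. The GPCS update $x^+$ of a point $x\in\K$ minimizes over $\K$ the function
\[
G(z)=f_0(z)-\|SA(z-x)\|_2^2+\eta^{-1}\|z-x\|_2^2 .
\]
This function has Hessian $2\eta^{-1}I$ and is at least $f_0$. So $f_0(x^+)\le G(x^+)\le G(x^\star)-\eta^{-1}\|x^+-x^\star\|_2^2$. Using $f_0(x^+)\ge0$, $f_0(x^\star)=\|Sw\|_2^2$ and (\ref{RE}), we get
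\[
\|x^+-x^\star\|_2^2\le\Big(1-\frac{\eta\mu_c}\nu\Big)\|x-x^\star\|_2^2+\eta\|Sw\|_2^2 .
\]
By (\ref{mom}), $\|Sw\|_2^2\le2\|w\|_2^2$ with probability at least $1-2/m$. Iterating gives (\ref{conv}). Minimizers exist because $f_0$ is coercive on $\K$. They satisfy $x^+=x$, which gives the bound on $\hat x$.

\paragraph{Step 3: the centred case.}
We compare objective values as in \cite{PW}. Let $\xi=U^T(S^TS-I)w$ and $z=\hat x-x^\star$. Optimality of $x^\star$ for $f$ gives $w^TAz\le0$. Optimality of $\hat x$ for $f_0$, together with (\ref{RE}), gives
\[
0\le f_0(x^\star)-f_0(\hat x)=2w^TS^TSAz-\|SAz\|_2^2\le2w^TAz+2\|\xi\|_2\|Az\|_2-\frac{\|Az\|_2^2}\nu .
\]
Hence $\|Az\|_2\le2\nu\|\xi\|_2$ and $-2w^TAz\le\nu\|\xi\|_2^2$. Therefore
\[
f(\hat x)-f(x^\star)=\|Az\|_2^2-2w^TAz\le5\nu^2\|\xi\|_2^2 .
\]
By (\ref{mom}), $\|\xi\|_2^2\le200d\|w\|_2^2/m$ with probability at least $0.99$. Since $f(x^\star)=\|w\|_2^2$, this proves (\ref{fit}). \qed

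\subsection{Proof of Lemma \ref{L1}}

Let $u_i^T$ be the rows of $U$, so that $SU=\sum_i\sigma_iZ_i$ with $Z_i=e_{h(i)}u_i^T$. Given $h$, the matrix Rademacher inequality \cite[Theorem 4.1.1]{Tr} states that
\[
\Pr(\|SU\|\ge t)\le(m+d)e^{-t^2/(2\omega)},\qquad \omega=\max\Big\{\Big\|\sum_iZ_i^TZ_i\Big\|,\Big\|\sum_iZ_iZ_i^T\Big\|\Big\}.
\]
Here $\omega=\max\{1,\Lambda_1,\dots,\Lambda_m\}$ with $\Lambda_j=\sum_{h(i)=j}\|u_i\|_2^2$. As $\|u_i\|_2\le1$, we have $\E e^{\Lambda_j}\le e^{(e-1)d/m}\le e^2$. So $\omega\le2+2\log m$ except with probability $1/m$. Taking $t^2=2\omega\log(2m^2)$ proves the first claim.

For the second claim we use the constant-sparsity theorem of Nelson and Nguyen \cite{NN}. For each $\gamma>0$ there are an integer $\zeta$ and a constant $C'$ with the following property. Let $\Pi$ be $\zeta^{-1/2}$ times a vertical stack of $\zeta$ independent Count Sketches of equal size, with at least $C'd^{1+\gamma/2}$ rows in total. Then all singular values of $\Pi U$ lie in $[\frac12,\frac32]$ with probability at least $1-1/d$.

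If $d$ is large in terms of $\gamma$, take $S$ as the first block of $\Pi$. Then $\|SU\|^2\le\zeta\|\Pi U\|^2\le9\zeta/4$. For the remaining bounded values of $d$, the identity $\E\|SU\|_F^2=d$ gives $\rho\le d^2$ with probability at least $1-1/d$. \qed

\subsection{Proof of Lemma \ref{L2}}

Write $\pi=\mathcal P_\D$. By Moreau's decomposition,
\begin{equation}\label{mor}
x^T\pi(x)=\|\pi(x)\|_2^2,\qquad v^Tx\le v^T\pi(x)\qquad(x\in\R^d,\ v\in\D).
\end{equation}
The map $\pi$ is $1$-Lipschitz and is the gradient of the convex function $\frac12\|\pi\|_2^2$. So its Jacobian $J(x)$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$.

Put $\bar\pi=\E\pi(g)$ and $\bar J=\E J(g)$. Jensen's inequality gives $\|\bar\pi\|_2^2\le\delta$. Gaussian integration by parts gives
\[
\tr\bar J=\E\,g^T\pi(g)=\E\|\pi(g)\|_2^2\le\delta ,
\]
which is the degrees-of-freedom identity used in \cite{MW}. Let $V$ be the span of the eigenvectors of $\bar J$ with eigenvalue above $\delta/D$. Then $\dim V\le D$.

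Fix $v\in\D\setminus V$, and let $u$ be the unit vector along the component of $v$ orthogonal to $V$. Then $u^Tv=\dist(v,V)$ and $u^T\bar Ju\le\delta/D$. We shift the Gaussian in the direction $u$ and consider
\[
F(t)=\E\,v^T\pi(g+tu).
\]
We have $F(0)=v^T\bar\pi$, and (\ref{mor}) gives $F(t)\ge t\dist(v,V)$.

The density of $g+tu$ with respect to $g$ is $\phi_t=\exp(t\,u^Tg-t^2/2)$, and $\E\phi_t^4=e^{6t^2}$. Use $|v^TJu|\le(v^TJv)^{1/2}(u^TJu)^{1/2}$ and H\"older's inequality with exponents $2,4,4$:
\begin{align*}
F'(t)=\E\big[v^TJ(g)u\;\phi_t\big]
&\le(v^T\bar Jv)^{1/2}\big(\E(u^TJ(g)u)^2\big)^{1/4}\big(\E\phi_t^4\big)^{1/4}\\
&\le(v^T\bar Jv)^{1/2}(\delta/D)^{1/4}e^{3t^2/2}.
\end{align*}
The last step uses $0\le u^TJu\le1$.

Let $\tau>0$ satisfy $\tau^2=\frac18\log(D/\delta)$, so that $(\delta/D)^{1/4}=e^{-2\tau^2}$. Integrating over $[0,\tau]$ and dividing by $\tau$ gives
\[
\dist(v,V)\le\frac{v^T\bar\pi}\tau+e^{-\tau^2/2}(v^T\bar Jv)^{1/2}.
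\]
Hence $\dist(v,V)^2\le v^TQv$ with
\[
Q=\frac2{\tau^2}\bar\pi\bar\pi^T+2e^{-\tau^2}\bar J .
\]
For $v\in V$ this inequality is trivial. Finally $e^{-\tau^2}\le1/(e\tau^2)$, so $\tr Q\le2(1+1/e)\delta/\tau^2\le22\delta/\log(D/\delta)$. \qed

\subsection{Proof of Corollary \ref{C1}}

The bounds on $m_0$ follow from Theorem \ref{T1}(a) and (\ref{RE}).

Suppose that $m$ meets the requirement defining $m_\varepsilon$. Example (a) is centred with $f(x^\star)=0$, and its second minimizer has $f>0$. So $m\ge csd$, which for large $s$ exceeds the multiple of $d$ required in Theorem \ref{T1}(b) and (c). Part (c) then gives $m\ge cd/\varepsilon$. For large $s$ the term $cs$ in (b)(iii) exceeds $1\ge\varepsilon$. Hence either $m>cd^2$ or $m\ge cs^2d/\varepsilon$. In both cases $m$ is at least a constant multiple of $M$.

For the upper bound, (\ref{mom}) shows that $\|\Delta\|\le\frac12$ with probability at least $1-8d^2/m$. On that event $\rho\le\frac32$, and (\ref{RE}) and Steps 2 and 3 hold with $\nu=2$. This gives the upper bounds in the last row of Table \ref{Tab}, and $m_\varepsilon\le C(d^2+d/\varepsilon)$.

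If $s^2/\varepsilon\ge d^\gamma$, then (\ref{fit}) and the second claim of Lemma \ref{L1} give $m_\varepsilon\le C_\gamma s^2d/\varepsilon$, with $C_\gamma$ depending only on $\gamma$. In particular this covers $s^2/\varepsilon\ge d$ with an absolute constant. If $s^2/\varepsilon<d$, take $m=\lceil C(s^2d/\varepsilon)\log^4d\rceil$. Then $\log m=O(\log d)$, and (\ref{fit}) with the first claim of Lemma \ref{L1} shows that this $m$ suffices when $C$ is large. \qed

\end{document}
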